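\documentclass{article}
\usepackage{amsmath,amssymb,bm,booktabs,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent{\bf Proof} }{\hfill\rule{6pt}{6pt}\par\medskip}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\x}{\bm{x}}
\newcommand{\g}{\bm{g}}
\newcommand{\w}{\bm{w}}
\newcommand{\m}{\bm{m}}
\newcommand{\vb}{\bm{v}}
\newcommand{\ab}{\bm{a}}
\newcommand{\Pb}{\bm{P}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bt}{\bm{\beta}}
\newcommand{\bth}{\hat{\bm{\beta}}}
\newcommand{\bti}{\bt_{\mathrm{init}}}
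\newcommand{\Gm}{\bar{\Gamma}}
\newcommand{\tn}[1]{\|#1\|_{\ell_2}}
\newcommand{\conv}{\overset{\Pro}{\rightarrow}}

\title{A Short Proof of the Sharp Self-training Bound\\ for Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-training refits a classifier to its own confident predictions. For a mixture of two Gaussians, Oymak and Gulcu gave matching non-asymptotic upper and lower bounds on the angle between the refitted linear classifier and the optimal one. This note gives a short and elementary proof of their theorem. We first observe that an accepted sample, multiplied by its pseudo-label, is distributed as a sample of the mixture conditioned on a half-space. The estimator is therefore an ordinary sample mean, and pseudo-labeling errors need not be tracked. We then derive all the required estimates from a single scalar inequality with a three-line proof. The argument covers every noise level, acceptance threshold and positive initial correlation with one explicit constant.
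\end{abstract}

\section{Introduction}

When labels are scarce, a common remedy is to let a preliminary model label the remaining data, discard the predictions it is unsure of, and train again. The labels produced in this way are functions of the inputs, so their errors are correlated with the input noise. Discarding samples distorts the noise further. Oymak and Gulcu \cite{OG20,OG21} showed that, for a binary Gaussian mixture and the averaging estimator, the outcome can nevertheless be predicted sharply at finite sample size. Their proof follows the wrong labels and the distorted noise separately and then reassembles them. Is this separation needed? And how much concentration theory does the result require?

\vspace{5pt}
\noindent{\bf Contributions.} We reprove their main result \cite[Theorem 3.2]{OG20} in full, with the following simplifications.

$\bullet$ {\bf Folding removes the pseudo-labels:} Multiplying by the pseudo-label reflects one half of the acceptance region onto the other, and the mixture is invariant under this reflection. Hence self-training averages i.i.d.~samples from a half-space. The three constants in the theorem are read off from the mass and the mean of that half-space.

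$\bullet$ {\bf One inequality suffices:} An elementary bound for scalar averages takes the place of the binomial, sub-Gaussian and Gaussian Lipschitz concentration inequalities of the original proof. It yields a constant that remains valid when almost all samples are rejected.

\subsection{Prior Art}
The only earlier proof of the theorem that we know of is that of Oymak and Gulcu; our comparisons refer to its arXiv version \cite{OG20}. We keep their notation and their final step of resolving the estimator into three orthogonal components. The work closest to our viewpoint is that of Chaudhuri, Dasgupta and Vattani \cite{CDV}, whose variant of $2$-means is defined by averaging the samples in a half-space through the origin. They find the exact population recursion for the angle and a one-sided finite-sample bound with logarithmic factors. Self-training without rejection is analyzed by Carmon et al.~\cite{Carmon}, who prove a one-sided bound, and by He, Yan and Tan \cite{HYT}, who build on \cite{OG21} to compute the generalization error. Separating the noise along the current classifier from the remaining noise is a standard device in these works. Other update rules for mixture models are studied in \cite{Frei,Takahashi}.

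On the probabilistic side, Lemma \ref{lem avg} is a form of Bernstein's inequality with the classical proof \cite[Chapter 2]{BLM}. A single Gaussian conditioned on a half-space is known to be sub-Gaussian uniformly in the location of the cut \cite{BMA,LSSW}. We need a crude counterpart for the mixture, which we prove directly. None of the cited results is used as a black box.

\section{Problem setup}
We write $\phi$ and $Q$ for the standard normal density and upper tail, $1(E)$ for the indicator of an event $E$, and $X\mid E$ for the variable $X$ conditioned on $E$. The symbols $\wedge$, $\vee$ and $\conv$ stand for minimum, maximum and convergence in probability, and $(a)_+=a\vee0$. The co-tangent of the angle between a vector $\ab$ and a unit vector $\bmu$ is
\[
\cot(\ab,\bmu)=\frac{\bmu^T\ab}{\tn{\ab-(\bmu^T\ab)\bmu}}.
\]
For $\g\sim\Nn(0,\bm{I}_d)$ put $\gamma_d=(\E\tn{\g})^2$, and recall that $d-1\le\gamma_d\le d$.\footnote{The upper bound is Jensen's inequality. With $J_k=\int_0^\infty r^k\e^{-r^2/2}dr$ we have $\sqrt{\gamma_d}=J_d/J_{d-1}$ and, for $d\ge2$, $J_d=(d-1)J_{d-2}$. Thus $\gamma_d=(d-1)^2/\gamma_{d-1}\ge d-1$.}

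Fix an initial model $\bti\in\R^p$ with direction $\w=\bti/\tn{\bti}$ and a threshold $\Gamma\ge0$. An input $\x$ is \emph{accepted} if $|\w^T\x|\ge\Gamma$, and its \emph{pseudo-label} is $\sgn(\w^T\x)$. On unlabeled data $\Uc=(\x_i)_{i=1}^u$, one round of self-training returns
\begin{equation}\label{est}
\text{self-train}(\bti,\Uc)=\frac1s\sum_{i:\ \x_i\text{ accepted}}\sgn(\w^T\x_i)\,\x_i,
\end{equation}
where $s$ is the number of accepted inputs. If $s=0$, we count the round as a failure.

\section{Self-Training for Mixtures of Two Gaussians via Folding}\label{sec gauss}
The data come from the following model.

\begin{definition}[Binary GMM] For a unit vector $\bmu\in\R^p$ and $\sigma>0$, a sample is $\x=y\bmu+\sigma\g$, where the label $y$ is uniform on $\{-1,1\}$ and $\g\sim\Nn(0,\bm{I}_p)$ is independent of $y$.
\end{definition}

The next statement is Theorem 3.2 of \cite{OG20}, where it appears with the prefactor $10$ in place of $8$ and with an unspecified absolute constant $c$.

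\begin{theorem}[Oymak--Gulcu bound]\label{thm main}
Let $\Uc$ consist of $u$ i.i.d.~inputs from the binary GMM and let $\bth=\text{\rm self-train}(\bti,\Uc)$. Assume $\alpha=\w^T\bmu>0$, and put $\beta=\sqrt{1-\alpha^2}$, $\Gm_\pm=(\Gamma\mp\alpha)/\sigma$,
\[
\rho=Q(\Gm_+)+Q(\Gm_-),\qquad \nu=\frac{Q(\Gm_-)}{\rho},\qquad \Lambda=\frac{\phi(\Gm_+)+\phi(\Gm_-)}{\rho}.
\]
For $0<\eps<1/2$ and $c=1/5000$, the inequalities
\begin{equation}\label{main bound}
\frac{1+\sigma\alpha\Lambda-2\nu-(1+\sigma)\eps}{\sigma\sqrt{(\beta\Lambda+\eps)^2+(1+\eps)^2\frac{\gamma_{p-2}}{u\rho}}}
\le\cot(\bth,\bmu)\le
\frac{1+\sigma\alpha\Lambda-2\nu+(1+\sigma)\eps}{\sigma\sqrt{(\beta\Lambda-\eps)_+^2+(1-\eps)^2\frac{\gamma_{p-2}}{u\rho}}}
\end{equation}
hold with probability at least $1-8\e^{-c\eps^2((p-3)\wedge\rho u)}$. In particular, if $p\to\infty$ while $\alpha,\sigma,\Gamma$ and $\bar u=u/p$ stay fixed, then
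\begin{equation}\label{limit}
\cot(\bth,\bmu)\conv\frac{1+\sigma\alpha\Lambda-2\nu}{\sigma\sqrt{(1-\alpha^2)\Lambda^2+1/(\bar u\rho)}}.
\end{equation}
\end{theorem}

The proof, given in Appendix \ref{app}, explains each term. After folding, $\bth$ is the mean of about $\rho u$ samples from the half-space $\{\w^T\x\ge\Gamma\}$, each with expectation
\[
\m=(1-2\nu)\bmu+\sigma\Lambda\w.
\]
The component of $\m$ along $\bmu$ is the numerator of \eqref{limit}, and the rest of $\m$ has length $\sigma\beta\Lambda$. In the $p-2$ directions orthogonal to $\bmu$ and $\w$, the conditioning has no effect and the averaged noise has squared length close to $\sigma^2p/(u\rho)$.

In comparison, the proof in \cite{OG20} uses symmetry to move all samples into one cluster, which leaves the pseudo-labels in place. It then counts the wrong labels, bounds their ratio to $s$, and treats two signed noise coordinates by returning to the unconditioned sum and applying an auxiliary Gaussian identity. Folding makes these steps unnecessary.

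Our proof also settles two points that are not addressed there. First, the return to the unconditioned sum replaces the normalization $1/s$ by $1/u$, and undoing this directly makes $c$ depend on $\rho$. We avoid the loss by working with accepted samples throughout. Second, dividing the coordinate estimates gives the lower bound in \eqref{main bound} only when $\bmu^T\bth\ge0$. The last step of our proof covers the other sign.

\subsection{Iterative self-training}
For $x>0$, let $F_{\bar u}(x)$ be the right side of \eqref{limit} at $\alpha=x/\sqrt{1+x^2}$. Since $c$ is absolute, Theorem \ref{thm main} can be applied to a random initial model. This recovers the result of \cite[Theorem 3.3]{OG20} on repeated rounds with fresh data.

\begin{theorem}[Repeated rounds]\label{thm iter}
Let $\bt_0=\frac1n\sum_{i=1}^ny_i\x_i$ be computed from $n$ labeled samples, and let $\bt_i=\text{\rm self-train}(\bt_{i-1},\Uc_i)$ for $1\le i\le\tau$, where each $\Uc_i$ holds $u$ new inputs. All samples are independent draws from the binary GMM. If $p\to\infty$ while $\sigma,\Gamma,\tau$, $\bar n=n/p$ and $\bar u=u/p$ stay fixed, then $\cot(\bt_\tau,\bmu)\conv F_{\bar u}^\tau(\sqrt{\bar n}/\sigma)$.
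\end{theorem}

\section{Conclusions}
On a symmetric Gaussian mixture, a round of self-training is mean estimation on a half-space. From this viewpoint the sharp bound of Oymak and Gulcu requires only a mean, an exponential moment and Markov's inequality. The folding step uses nothing beyond the symmetry $\x\sim-\x$, so it may be useful for other input distributions. It does rely on the independence of the classifier and the batch, and we make no claim about rounds that reuse data.

\appendix
\section{Proofs for Section \ref{sec gauss}}\label{app}
The first lemma is the only concentration inequality we use.

\begin{lemma}[Averages]\label{lem avg}
Let $\bar X$ be the mean of $n$ i.i.d.~copies of $X$, where $\E\e^{|X|}\le1+V$. Then, for $0<t\le2V$,
\[
\Pro(|\bar X-\E X|>t)\le2\e^{-nt^2/(4V)}.
\]
\end{lemma}
\begin{proof}
For $|\lambda|\le1$, the exponential series gives $\e^{\lambda x}\le1+\lambda x+\lambda^2(\e^{|x|}-1)$. Hence $\E\e^{\lambda X}\le\e^{\lambda\E X+\lambda^2V}$, and so $\E\e^{\lambda n(\bar X-\E X)}\le\e^{n\lambda^2V}$. Apply Markov's inequality with $\lambda=\pm t/(2V)$.
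\end{proof}

\begin{lemma}[Folding]\label{lem fold}
Let $H=\{\w^T\x\ge\Gamma\}$ and $b=\Gm_+\vee0$. The sample $\x=y\bmu+\sigma\g$ is accepted with probability $\rho$, and given acceptance, $\sgn(\w^T\x)\x$ is distributed as $\x\mid H$. Moreover, for every unit vector $\ab$,
\[
\m:=\E[\x\mid H]=(1-2\nu)\bmu+\sigma\Lambda\w\qquad\text{and}\qquad\E\big[\e^{|\ab^T(\g-b\w)|}\mid H\big]\le60.
\]
\end{lemma}
\begin{proof}
The acceptance region consists of $H$ and its reflection $-H$. The map $\x\mapsto\sgn(\w^T\x)\x$ fixes the first and negates the second, up to a null set. Since $\x\sim-\x$, each piece yields the law of $\x\mid H$.

Write $\g=h\w+\g^\perp$ with $h=\w^T\g$, so that $y,h,\g^\perp$ are independent and $H=\{h\ge\Gm_y\}$. Averaging over $y=\pm1$ and using $\int_a^\infty r\phi(r)dr=\phi(a)$, we get
\[
\Pro(H)=\rho/2,\qquad\E[y\mid H]=1-2\nu,\qquad\E[h\mid H]=\Lambda.
\]
This gives the acceptance probability and $\m$.

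On $H$ we have $|h-b|=|h|-b$, because either $b=0$ or $h\ge b>0$. Also $\rho\ge Q(b)$, and $\phi(r+t)\le\e^{-t^2/2}\phi(r)$ for $r,t\ge0$. Thus, for $t\ge0$,
\[
\Pro(|h-b|>t\mid H)\le\frac{\Pro(|h|>b+t)}{\rho/2}\le\frac{4Q(b+t)}{Q(b)}\le4\e^{-t^2/2}.
\]
Finally, $|\ab^T(\g-b\w)|\le|h-b|+|\ab^T\g^\perp|$, where $\ab^T\g^\perp$ is centered normal with variance at most $1$ and is independent of $(y,h)$. The exponential moment is therefore at most $\big(1+4\int_{\R}\e^{t-t^2/2}dt\big)\cdot2\sqrt{\e}=(1+4\sqrt{2\pi\e})\cdot2\sqrt{\e}<60$.
\end{proof}

\subsection{Proof of Theorem \ref{thm main}}
\begin{proof}
Put $\delta=\eps/4<1/8$. We may assume $c\eps^2(p-3)\ge1$, since otherwise the probability bound is negative. Then $\gamma_{p-2}\le p-2\le(1+\delta)\gamma_{p-2}$. Write $\w=\alpha\bmu+\beta\vb$ with a unit vector $\vb\perp\bmu$, and let $\Pb$ project onto $\{\bmu,\vb\}^\perp$. As $\nu\le1/2$,
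\[
N:=\bmu^T\m=1+\sigma\alpha\Lambda-2\nu\ge0\qquad\text{and}\qquad\vb^T\m=\sigma\beta\Lambda.
\]
By Lemma \ref{lem fold}, conditionally on any value $s\ge1$, the vector $\bth$ is distributed as the mean of $s$ i.i.d.~copies of $\x\mid H$. Since $\Pb\x=\sigma\Pb\g$ is independent of $H$, the vector $\bxi=\sqrt s\,\Pb\bth/\sigma$ is then standard normal in the range of $\Pb$. Let $\xi_1,\dots,\xi_{p-2}$ be its coordinates in an orthonormal basis.

\medskip\noindent{\bf Concentration:} Apply Lemma \ref{lem avg} to each row below. In the last three rows, condition on a value of $s$ satisfying the first.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcccl}
\toprule
$X$ & $n$ & $V$ & $t$ & Resulting estimate\\
\midrule
$1(\x\text{ accepted})$ & $u$ & $2\rho$ & $\delta\rho$ & $|s-\rho u|\le\delta\rho u$\\
$\bmu^T(\x-\sigma b\w)/(1+\sigma)\mid H$ & $s$ & $60$ & $\delta$ & $|\bmu^T\bth-N|\le(1+\sigma)\delta$\\
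$\vb^T(\x-\sigma b\w)/\sigma\mid H$ & $s$ & $60$ & $\delta$ & $|\vb^T\bth-\sigma\beta\Lambda|\le\sigma\delta$\\
$\xi_1^2/4$ & $p-2$ & $1/2$ & $\delta/4$ & $\big|\tn{\bxi}^2-(p-2)\big|\le\delta(p-2)$\\
\bottomrule
\end{tabular}
\end{center}
In the first and last rows, $\E\e^{|X|}$ equals $1+(\e-1)\rho$ and $\sqrt2$. In the middle rows it is at most $60$ by Lemma \ref{lem fold}: the second $X$ is a convex combination of $y$ and $\bmu^T(\g-b\w)$, and the third is $\vb^T(\g-b\w)$. The exponents $nt^2/(4V)$ are $\delta^2\rho u/8$, $\delta^2s/240$ (twice) and $\delta^2(p-2)/32$. Since $s\ge7\rho u/8$, each is at least $c\eps^2((p-3)\wedge\rho u)$. So all four estimates hold with the stated probability, and we now assume that they do.

\medskip\noindent{\bf Taking the ratio:} We have $\cot(\bth,\bmu)=\bmu^T\bth/D$, where $D=\big((\vb^T\bth)^2+\sigma^2\tn{\bxi}^2/s\big)^{1/2}$. The first and last rows give
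\[
(1-\eps)^2\le\frac{1-\delta}{1+\delta}\le\frac{\tn{\bxi}^2/s}{\gamma_{p-2}/(u\rho)}\le\frac{(1+\delta)^2}{1-\delta}\le(1+\eps)^2.
\]
With the third row, this shows $D_-\le D\le D_+$, where $D_-$ and $D_+$ are the smaller and the larger denominator in \eqref{main bound}. The second row and $N\ge0$ now give the upper bound in \eqref{main bound}, and also the lower bound if $\bmu^T\bth\ge0$.

\medskip\noindent{\bf When $\bmu^T\bth<0$:} The second row forces $N\le(1+\sigma)/8$. Now $\w^T\m$ is the mean of $|\w^T\x|$ given $|\w^T\x|\ge\Gamma$, so it is at least $\E|\w^T\x|=\E|\alpha y+\sigma h|$. By Jensen's inequality,
\[
\frac{\alpha+\sigma}{8}+\sigma\beta\Lambda\ \ge\ \alpha N+\sigma\beta^2\Lambda\ =\ \w^T\m\ \ge\ \alpha\vee\sigma\sqrt{2/\pi}\ \ge\ \frac\alpha8+\frac78\sigma\sqrt{2/\pi}.
\]
Hence $\beta\Lambda\ge1/2$. It follows that $3(\beta\Lambda-\delta)\ge\beta\Lambda+\eps$, which together with $3(1-\eps)\ge1+\eps$ gives $3D\ge D_+$. Therefore
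\[
\frac{\bmu^T\bth}{D}\ge\frac{3\bmu^T\bth}{D_+}\ge\frac{3N-3(1+\sigma)\delta}{D_+}\ge\frac{N-(1+\sigma)\eps}{D_+}.
\]
This proves \eqref{main bound}. Taking $\eps=p^{-1/4}$ gives \eqref{limit}.
\end{proof}

\subsection{Proof of Theorem \ref{thm iter}}
\begin{proof}
Since $\bt_0\sim\bmu+\sigma\g/\sqrt n$, the law of large numbers gives $\cot(\bt_0,\bmu)\conv\sqrt{\bar n}/\sigma$. Suppose that $\cot(\bt_{i-1},\bmu)\conv x>0$. Condition on $\bt_{i-1}$ and apply \eqref{main bound} with $\eps=p^{-1/4}$. As $\rho\ge Q(\Gamma/\sigma)$, the failure probability tends to zero uniformly over $\alpha>0$. By continuity in $\alpha$, both bounds converge in probability to $F_{\bar u}(x)>0$, which completes the induction.
\end{proof}

\end{document}
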